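\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\qed}{\hfill$\blacksquare$\medskip}
\newcommand{\eps}{\varepsilon}
\newcommand{\cS}{\mathcal S}
\newcommand{\cE}{\mathcal E}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}

\begin{document}
\title{A sharp uncertainty principle for the step complexity and the Fourier complexity of a function}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Let $N_\eps$ be the number of steps, and $M_\eps$ the number of modes with freely chosen complex frequencies, needed to approximate a non-constant function $f\in L_1[0,1]$ with $L_1$ error $\eps$. The product $\eps N_\eps M_\eps$ is bounded away from zero. It is proved that it stays bounded as $\eps\to0$ if $f$ is a step function or an exponential polynomial, and that it tends to infinity for every other $f$.\\
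The trade-off between these two extremes is determined up to the constant in its second-order term. For $0<\alpha<1$, some non-constant function has $N_\eps\le\eps^{-\alpha}$ and $M_\eps\le\eps^{\alpha-1}$ up to a factor $2^{C\sqrt{\log(1/\eps)}}$, for all small $\eps$. No non-constant function achieves this when $C$ is replaced by a sufficiently small positive constant.\\
The lower bounds and the construction are given for free-knot splines of every fixed degree.
\end{abstract}

\section{Introduction}

How hard a function is to describe depends on the vocabulary of the description. Ruijgrok \cite{Rui} takes step functions as the vocabulary, with the eye as a model. If $N_\eps(f)$ is the least number of steps that gives an $L_1$ error of at most $\eps$, the V-complexity of a real, continuously differentiable function on $[0,1]$ is
\begin{align}\label{V}
V(f)=\lim_{\eps\to0}\eps N_\eps(f)=\frac14\Big(\int_0^1|f'|^{1/2}\,\mathrm dx\Big)^2 .
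\end{align}
Formulas of this kind also occur in the theory of optimal meshes \cite{BH}. Ruijgrok remarks that a model based on the ear would count Fourier modes, and would rank his examples in the opposite order. A single jump needs about $\eps^{-1}$ modes, and a single sine needs about $\eps^{-1}$ steps.

This raises a question about the whole approach. Is the disagreement a feature of a few examples, or is it unavoidable? How simple can a function be in both vocabularies at once? The question is hardest where the V-complexity vanishes. A Cantor staircase, for instance, needs far fewer than $\eps^{-1}$ steps, and a staircase with suitable arithmetic structure might need few modes as well.

Section \ref{main} gives the answer for the $L_1$ error. Let $M_\eps(f)$ be the least number of modes, where the frequencies may be arbitrary complex numbers. Every non-constant $f\in L_1[0,1]$ satisfies $N_\eps M_\eps\ge c(f)/\eps$. The first main result is that only the two obvious kinds of function come within a constant of this bound:
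\begin{align}\label{intro1}
\eps\,N_\eps(f)\,M_\eps(f)\to\infty\qquad(\eps\to0),
\end{align}
unless $f$ is a step function or an exponential polynomial. The second main result measures the price of a compromise. For $0<\alpha<1$, the bounds
\begin{align}\label{intro2}
N_\eps(f)\le\eps^{-\alpha}\,2^{\lambda\sqrt{\log(1/\eps)}},\qquad
M_\eps(f)\le\eps^{-(1-\alpha)}\,2^{\lambda\sqrt{\log(1/\eps)}}
\end{align}
can hold for all small $\eps$, with $f$ non-constant, when $\lambda$ is large. They cannot when $\lambda$ is small. Both results have versions for piecewise polynomials, and are proved in that form.

Separately, the two methods of approximation are classical \cite{DeV,DT}. The closest earlier result on their interaction is the uncertainty principle of Donoho and Stark \cite{DS}: the support sizes of a non-zero vector of length $n$ and of its Fourier transform have product at least $n$. The bound $N_\eps M_\eps\ge c/\eps$ is an adaptation of their $L_1$ argument. In the finite setting, however, Dirac combs give equality for every factorization of $n$, so there is no analogue of (\ref{intro1}). The difference is that one function has to serve at all resolutions.

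In this respect the results resemble the fractal uncertainty principle \cite{DZ,BD}. That principle assumes regular sets in space or frequency. Here only the numbers of steps and modes are given, and the geometry has to be derived from them. Three ideas are borrowed from that area. Additive energy was used to improve uncertainty principles in \cite{DZ,CT,AII}. The gain of entropy under repeated convolution is due to Hochman \cite{Hoc}. Tyrrell \cite{Tyr} obtained sumset growth of optimal order for Ahlfors--David regular sets by a multiscale entropy argument, and Lemma \ref{entropy} below is an estimate of the same type. To my knowledge, neither (\ref{intro1}) nor the threshold in (\ref{intro2}) was known.

Section \ref{examples} gives examples. Section \ref{several} carries the basic form of (\ref{intro1}) over to several variables. Section \ref{cup} shows that the initial growth of the number of steps in the coffee cup model of \cite{Rui} is forced by the uncertainty principle. Section \ref{conclusion} concludes. The main proofs are in the appendices.

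\section{Approximation by steps and by modes}\label{main}

Functions may be complex valued and are identified when they agree almost everywhere. The norm is that of $L_1[0,1]$, and logarithms have base $2$.

Fix an integer $r\ge1$. Let $\cS_N$ consist of the functions that are polynomials of degree less than $r$ on each interval of some partition of $[0,1]$ into at most $N$ intervals. For $r=1$ these are the step functions.

Let $\cE_M$ consist of the solutions $t$ of equations $P(\mathrm d/\mathrm dx)t=0$, where $P$ is any non-zero complex polynomial of degree at most $M$. These are the exponential polynomials of order at most $M$. They include all sums $\sum_{j\le M}c_je^{\zeta_jx}$ with $\zeta_j\in\mathbb C$, and hence all trigonometric polynomials with $M$ terms. Define
\begin{align*}
N_\eps(f)&=\min\{N\ge1:\ \|f-q\|_1\le\eps\text{ for some }q\in\cS_N\},\\
M_\eps(f)&=\min\{M\ge1:\ \|f-t\|_1\le\eps\text{ for some }t\in\cE_M\}.
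\end{align*}
Call $f$ \emph{trivial} if it is a polynomial of degree less than $r$. For $r=1$, trivial means constant.

\begin{theorem}\label{T1}
Let $f\in L_1[0,1]$ be non-trivial.
\begin{itemize}
\item[(a)] There is a $c=c(f,r)>0$ such that $N_\eps(f)M_\eps(f)\ge c\,\eps^{-1/r}$ for all $\eps>0$.
\item[(b)] If $q_i\in\cS_{N_i}$ and $t_i\in\cE_{M_i}$, where both $N_i\to\infty$ and $M_i\to\infty$, then
\[
(N_iM_i)^r\big(\|f-q_i\|_1+\|f-t_i\|_1\big)\to\infty .
\]
\item[(c)] As $\eps\to0$, the product $\eps^{1/r}N_\eps(f)M_\eps(f)$ tends to infinity, unless $f$ belongs to some $\cS_N$ or some $\cE_M$. For $r=1$ it is bounded in both exceptional cases.
\end{itemize}
\end{theorem}

\begin{theorem}\label{T2}
Let $0<\alpha<1$. Consider the condition that, for all sufficiently small $\eps$,
\begin{align}\label{cond}
N_\eps(f)\le\eps^{-\alpha/r}\,2^{\lambda\sqrt{\log(1/\eps)}}\quad\text{and}\quad
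M_\eps(f)\le\eps^{-(1-\alpha)/r}\,2^{\lambda\sqrt{\log(1/\eps)}} .
\end{align}
There are constants $0<\lambda_0<\lambda_1$, depending only on $\alpha$ and $r$, with the following properties.
\begin{itemize}
\item[(a)] Every $f\in L_1[0,1]$ that satisfies (\ref{cond}) with $\lambda=\lambda_0$ is trivial.
\item[(b)] Some non-trivial real $f\in C^{r-1}[0,1]$ satisfies (\ref{cond}) with $\lambda=\lambda_1$. For this $f$, the ordinary Fourier modes $e^{2\pi inx}$, $n\in\Z$, suffice.
\end{itemize}
\end{theorem}

Appendix A contains two inequalities that both theorems use. Theorem \ref{T1} is proved in Appendix B, and Theorem \ref{T2} in Appendices C and D.

The mechanism is as follows, for $r=1$. The increments of $f$ on a grid of about $NM$ points are concentrated on $N$ of the points. If $M$ modes also describe them, those points must have much additive structure. When the product $\eps NM$ is bounded, this structure is incompatible with a singular continuous derivative, which leads to Theorem \ref{T1}. In Theorem \ref{T2} the structure is only approximate. To stay within a factor $2^W$ of the power laws over $L$ dyadic scales, the set must pass from sparse to branching behavior about $L/W$ times. Each passage costs a constant factor. The two losses $2^W$ and $2^{L/W}$ balance at $W=\sqrt L$.

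Together the theorems determine which pairs of power bounds can occur.

\begin{corollary}
Let $\alpha,\beta\ge0$. There is a non-trivial $f\in L_1[0,1]$ with $N_\eps(f)=O(\eps^{-\alpha/r})$ and $M_\eps(f)=O(\eps^{-\beta/r})$ if and only if $\alpha+\beta>1$ or $(\alpha,\beta)\in\{(1,0),(0,1)\}$.
\end{corollary}
\textbf{Proof.} Theorem \ref{T1}(a) excludes $\alpha+\beta<1$. Theorem \ref{T2}(a) excludes the line $\alpha+\beta=1$ apart from its endpoints. If $\alpha\ge1$, take $\sin2\pi x$. If $\beta\ge1$, take the periodic spline $\chi$ of Appendix D. In the remaining cases, use Theorem \ref{T2}(b) with a parameter strictly between $1-\beta$ and $\alpha$. \qed

\section{Examples}\label{examples}

In Sections \ref{examples}--\ref{cup}, $r=1$.

\begin{itemize}
\item[(a)] \textbf{Exponential polynomials.} Let $f\in\cE_M$ be real. In Lemma \ref{variation} take $t=f$, and let first $\eps\to0$ and then $l\to\infty$. With (\ref{V}) this gives
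\[
V(f)\ge\frac cM\int_{1/4}^{3/4}|f'|\,\mathrm dx ,
\]
where $c>0$ is absolute. Sharp contrasts in the interior therefore require many modes, whatever the frequencies.

\item[(b)] \textbf{Rapidly converging series.} Let $f=\sum_{n\ge1}c_n\cos2\pi nx$ with $0<c_n\le2^{-n}$. Then $N_\eps=O(1/\eps)$, and $M_\eps$ grows as slowly as desired if the $c_n$ decrease fast enough. So the divergence in Theorem \ref{T1}(c) has no universal rate.

\item[(c)] \textbf{The Cantor staircase.} With $2^{n+1}$ steps the error is at most $3^{-n}$. Hence $N_\eps=O(\eps^{-s})$ with $s=\log2/\log3$, and $\eps N_\eps\to0$. Theorem \ref{T1}(c) gives $\eps^{1-s}M_\eps\to\infty$.

\item[(d)] \textbf{The best compromise.} By Theorem \ref{T2} with $\alpha=1/2$, some non-constant continuous function has
\[
\max(N_\eps,M_\eps)\le\eps^{-1/2}\,2^{\lambda_1\sqrt{\log(1/\eps)}}
\]
for all small $\eps$. With $\lambda_0$ in place of $\lambda_1$, every non-constant function violates this bound along a sequence $\eps\to0$.
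\end{itemize}

\section{Several variables}\label{several}

On a cube, a natural replacement for a step function is a function that is constant on the cells of a convex partition. Theorem \ref{T1}(b) needs no smoothness, so it can be applied on lines.

\begin{corollary}
Let $f\in L_1([0,1]^d)$ be non-constant. Let $q_i$ be constant on each cell of a partition of the cube into $N_i$ convex sets, and let $t_i$ be a linear combination of $M_i$ exponentials $e^{\zeta\cdot x}$, $\zeta\in\mathbb C^d$. If $N_i\to\infty$ and $M_i\to\infty$, then
\[
N_iM_i\big(\|f-q_i\|_1+\|f-t_i\|_1\big)\to\infty .
\]
\end{corollary}
\textbf{Proof.} Suppose the lower limit is finite. By Fubini's theorem and Fatou's lemma, the corresponding lower limit is finite on almost every line parallel to a coordinate axis. The restrictions of $q_i$ and $t_i$ to these lines lie in $\cS_{N_i}$ and $\cE_{M_i}$. By Theorem \ref{T1}(b), $f$ is constant on almost every such line. Hence $f$ is constant, a contradiction. \qed

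\section{Uncertainty in a cup}\label{cup}

In \cite{Rui}, cream diffuses into coffee, and the V-complexity of the density is found numerically to rise from zero before it falls. Diffusion lowers the number of modes, so by the uncertainty principle it must raise the number of steps for as long as some contrast remains.

\begin{corollary}
Let $u_\tau$ solve $\partial_\tau u=\partial_x^2u$ on $[0,1]$, with Neumann boundary conditions and a non-constant initial state $u_0\in L_2$. There are $c,\tau_0>0$, depending on $u_0$, such that
\[
N_\eps(u_\tau)\ge\frac{c\sqrt\tau}{\eps\sqrt{\log(1/\eps)}}\qquad(0<\tau\le\tau_0,\ 0<\eps\le1/2).
\]
\end{corollary}
\textbf{Proof.} The constant in Theorem \ref{T1}(a) comes from one non-zero quantity $\bar v_l(f,J_k)$, which is continuous in $f\in L_1$ by (\ref{P1}). So one constant serves for all $u_\tau$ with $\tau\le\tau_0\le1$. The first $n$ terms of the cosine series approximate $u_\tau$ within $e^{-\pi^2n^2\tau}\|u_0\|_2$. Hence $M_\eps(u_\tau)\le C\sqrt{\log(1/\eps)/\tau}$, and the bound follows. \qed

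For the cup with two equal layers, $|\partial_xu_\tau|$ is a Dirichlet heat kernel and is bounded by the Gaussian kernel. Then (\ref{V}) gives $V(u_\tau)\le\sqrt{\pi\tau}$, with the same power of $\tau$ as in the corollary. Because of the logarithm, the corollary concerns finite accuracy and gives no lower bound for $V$ itself.

\section{Conclusion}\label{conclusion}

The disagreement between eye and ear noted in \cite{Rui} holds for every non-constant integrable function: at $L_1$ error $\eps$, the lengths of the two descriptions have a product of order at least $1/\eps$. Only step functions and exponential polynomials attain this order. Dividing the cost according to two power laws is possible, at an additional factor $2^{\Theta(\sqrt{\log(1/\eps)})}$.

Two questions remain open here. One is the critical value of $\lambda$ in (\ref{cond}). The other is the form of the results in the norms $L_p$ with $p>1$.

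\section*{Appendix A}

Put $J_k=[2^{-k},1-2^{-k}]$ for $k\ge2$. For a shift $\theta\in[0,1]$, a level $l\ge0$ and $j\in\Z$, define the grid point $x_{l,j}=\theta+j2^{-l}$ and the \emph{window} $I_{l,j}=[x_{l,j},x_{l,j+r}]$. For an interval $J\subset[0,1]$, set
\[
\Delta_lh(j)=2^{l(r-1)}\sum_{i=0}^r(-1)^{r-i}\binom ri h(x_{l,j+i}),\qquad
v_l(h,J)=\sum_{j:\,I_{l,j}\subset J}|\Delta_lh(j)| .
\]
For $r=1$ this is the variation of $h$ along the grid. Let $\bar v_l(h,J)$ be its mean over $\theta$. Each argument involves countably many functions, so null sets of shifts can be ignored.

The mean $\bar v_l(h,J)$ is the integral of the absolute $r$-th difference quotient of $h$ with step $2^{-l}$, over those $x$ for which $[x,x+r2^{-l}]\subset J$. Therefore
\begin{align}\label{P1}
\bar v_l(h,J)\le2^{(l+1)r}\|h\|_1 .
\end{align}
The identity $(z^2-1)^r=(z+1)^r(z-1)^r$ gives
\begin{align}\label{P2}
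\Delta_lh(j)=\sum_{i=0}^r2^{1-r}\binom ri\,\Delta_{l+1}h(2j+i).
\end{align}
The windows on the right lie in $I_{l,j}$, and the coefficients with $i$ of a fixed parity add up to $1$. So $v_l(h,J)$ is non-decreasing in $l$. Two more facts will be used.
\begin{itemize}
\item[(F1)] If $q\in\cS_N$, then $\Delta_lq(j)\ne0$ for at most $rN$ windows in $[0,1]$. Indeed, such a window contains a knot.
\item[(F2)] If $\bar v_l(f,J)\le K$ for all $l$, then the distribution $f^{(r)}$ is a measure of total variation at most $K$ in the interior of $J$. Indeed, the difference quotients converge to it as distributions. In particular, a non-trivial $f$ has $\bar v_l(f,J_k)>0$ for some $l$ and $k$.
\end{itemize}

The \emph{additive energy} $E(A)$ of a finite set $A\subset\Z$ is the number of solutions of $a_1+a_3=a_2+a_4$ in $A$. The first inequality below is a discrete relative of the Nikolskii inequalities in \cite{BE}.

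\begin{lemma}\label{hankel}
Let $t\in\cE_M$, $l>k$ and $p=2^{l-k-1}$. Let $A$ be a non-empty set of indices $j$ with $I_{l,j}\subset J_k$. Then
\begin{align}
\max_{j\in A}|\Delta_lt(j)|&\le (M/p)\,v_l(t,J_{k+1}),\label{H1}\\
\sum_{j\in A}|\Delta_lt(j)|&\le (M/p)^{3/4}E(A)^{1/4}\,v_l(t,J_{k+1}).\label{H2}
\end{align}
\end{lemma}
\textbf{Proof.} Write $\psi=\Delta_lt$ and $v=v_l(t,J_{k+1})$. The indices of the windows in $J_{k+1}$ form an interval $[j_0,j_1]$, and $A\subset[j_0+p,j_1-p]$. Consider the Hankel matrix
\[
\Psi=\big(\psi(a+b)\big),\qquad 0\le a<p,\quad j_0\le b\le j_1-p .
\]
Its rows are the images of translates of $t$ under one linear map. These translates solve the same differential equation as $t$, so $\Psi$ has rank at most $M$. Its absolute row and column sums are at most $v$, so its operator norm is at most $v$. Its Schatten norms thus satisfy $\|\Psi\|_{S_1}\le Mv$ and $\|\Psi\|_{S_{4/3}}\le M^{3/4}v$.

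Let $\phi$ vanish outside $A$, with $|\phi|=1$ and $\psi\bar\phi=|\psi|$ on $A$. Let $\Phi=(\phi(a+b))$, with the same ranges of indices. Every $j\in A$ occurs once in each row, so
\[
\operatorname{tr}(\Psi\Phi^*)=p\sum_{j\in A}|\psi(j)| .
\]
Moreover,
\[
\|\Phi\|_{S_4}^4=\sum_{a,a',b,b'}\phi(a+b)\,\overline{\phi(a'+b)}\,\phi(a'+b')\,\overline{\phi(a+b')}\le pE(A),
\]
because the four arguments solve the equation that defines $E(A)$, and together with $a$ they determine $a',b,b'$. H\"older's inequality for Schatten norms gives (\ref{H2}). If $A$ is a single point, $\Phi$ has operator norm $1$, and pairing with $\|\Psi\|_{S_1}$ gives (\ref{H1}). \qed

\begin{lemma}\label{variation}
Let $q\in\cS_N$ and $t\in\cE_M$ both be within $\eps$ of $f$. Then, for all $k\ge2$ and $l\ge0$,
\[
\bar v_l(f,J_k)\le C_r\,2^{kr}\max(2^l,NM)^r\,\eps .
\]
\end{lemma}
\textbf{Proof.} Let $u$ be the least integer with $2^u\ge r2^{r+2}\max(2^l,NM)$. At level $k+u$, separate the windows on which the difference of $q$ vanishes from the others. By (F1) and (\ref{H1}),
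\[
v_{k+u}(t,J_k)\le v_{k+u}(t-q,J_k)+\frac{rNM}{2^{u-1}}\,v_{k+u}(t,J_{k+1}).
\]
Put $U_k=\bar v_{k+u}(t,J_k)$. By (\ref{P1}) and monotonicity in the level,
\[
U_k\le2\eps\,2^{(k+u+1)r}+2^{-r-1}U_{k+1}\qquad(k\ge2).
\]
The $U_k$ are bounded by $\max_{[0,1]}|t^{(r)}|$, so iteration gives $U_k\le4\eps\,2^{(k+u+1)r}$. Applying (\ref{P1}) to $f-t$ yields
\[
\bar v_l(f,J_k)\le\bar v_{k+u}(f,J_k)\le5\eps\,2^{(k+u+1)r},
\]
which is the required bound. \qed

\section*{Appendix B}

Three standard theorems on finite non-empty sets of integers are needed. They can be found in \cite{TV}.
\begin{itemize}
\item \emph{Balog--Szemer\'edi--Gowers.} If $|A|\le n$ and $E(A)\ge n^3/K$ with $K\ge2$, then some $A'\subset A$ has $|A'|\ge K^{-C}n$ and $|A'+A'|\le K^C|A'|$. Here $C$ is absolute.
\item \emph{Freiman.} If $|A+A|\le K|A|$, then $A$ lies in a progression
\[
P=\{g_0+m_1g_1+\dots+m_dg_d:\ 0\le m_s<n_s\}
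\]
with $d\le C(K)$ and $|P|=n_1\cdots n_d\le C(K)|A|$.
\item \emph{Pl\"unnecke.} If $|A+A|\le K|A|$, then the $m$-fold sumset of $A$ has at most $K^m|A|$ elements.
\end{itemize}

\begin{lemma}\label{limits}
Let $\pi$ be a weak limit of measures $\pi_i=n_i^{-1}\sum_{0\le m<n_i}\delta_{m\beta_i}$ on $\R/\Z$. Then $\pi$ is absolutely continuous or has finite support.
\end{lemma}
\textbf{Proof.} If $n_i$ has a bounded subsequence, the support is finite. Suppose that $n_i\to\infty$ and that $\pi$ is not Lebesgue measure. Then $\hat\pi(h)\ne0$ for some integer $h\ge1$. Since
\[
|\hat\pi_i(h)|\le\frac1{2n_i\operatorname{dist}(h\beta_i,\Z)},
\]
one has $h\beta_i\equiv s_i/n_i \pmod 1$ with $s_i$ bounded. Along a subsequence, $s_i\to s$. The image of $\pi$ under $x\mapsto hx$ is then the law of $sU$ modulo $1$, with $U$ uniform on $[0,1]$. If $s=0$, the support of $\pi$ is finite. Otherwise the image is absolutely continuous. Then so is $\pi$, because $x\mapsto hx$ maps null sets to null sets. \qed

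\noindent\textbf{Proof of Theorem \ref{T1}(a).} Choose $l$ and $k$ with $\bar v_l(f,J_k)>0$. Apply Lemma \ref{variation} and use $\max(2^l,NM)\le2^lNM$. \qed

\noindent\textbf{Proof of Theorem \ref{T1}(b).} Suppose that along a subsequence both errors are at most $K(N_iM_i)^{-r}$. Below, positive constants $c$ and $C$ do not depend on $i$, and the index $i$ is often omitted.

\emph{Step 1: the derivative is a measure.} Lemma \ref{variation}, with $i\to\infty$, bounds $\bar v_l(f,J_k)$ uniformly in $l$ for every $k$. By (F2), $\mu=f^{(r)}$ is a locally finite measure on $(0,1)$. It is not zero. Fix $k$ such that $\gamma=|\mu|(\operatorname{int}J_k)>0$.

The Peano formula for differences \cite{DL} reads
\[
\Delta_lf(j)=\int B_{l,j}\,\mathrm d\mu ,
\]
where the B-splines $B_{l,j}\ge0$ are supported in $I_{l,j}$ and satisfy $\sum_jB_{l,j}=1$. Hence $v_l(f,J_{k+1})\le|\mu|(J_{k+1})$.

Choose a continuous $g$, compactly supported in the interior of $J_k$, with $|g|\le1$ and $|\int g\,\mathrm d\mu|>\gamma/2$. The sums $\sum_jg(x_{l,j})B_{l,j}$ converge to $g$, uniformly in $x$ and $\theta$. It follows that $v_l(f,J_k)\ge\gamma/2$ for all large $l$, uniformly in $\theta$.

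\emph{Step 2: a set with large energy.} Choose $l=l_i$ with $\eta NM/2<2^l\le\eta NM$, where $\eta>0$ is a constant such that $2K(2\eta)^r<\gamma/8$. By (\ref{P1}) there is a shift $\theta=\theta_i$ for which
\[
e:=v_l(f-q,[0,1])+v_l(f-t,[0,1])\le\gamma/8 .
\]
Let
\[
A=\Big\{j:\ I_{l,j}\subset J_k,\ \ \Delta_lq(j)\ne0,\ \ |\Delta_lf(j)|\ge\frac{\gamma}{8rN}\Big\}.
\]
By (F1), $|A|\le rN$, and for large $i$
\[
\sum_{j\in A}|\Delta_lt(j)|\ge v_l(f,J_k)-e-\gamma/8\ge\gamma/4 .
\]
Also $v_l(t,J_{k+1})\le|\mu|(J_{k+1})+e\le C$. So (\ref{H2}) gives $E(A)\ge c(2^l/M)^3\ge cN^3$.

By the theorems of Balog--Szemer\'edi--Gowers and Freiman, some $A'\subset A$ with $|A'|\ge cN$ lies in a progression $P$ of bounded dimension, with $|P|\le C|A'|$.

\emph{Step 3: passing to the limit.} Let $\nu_i$ and $\pi_i$ be the images of the uniform probability measures on $A'$ and $P$ under $j\mapsto x_{l,j}\bmod1$. Then $\nu_i\le C\pi_i$. Each $\pi_i$ is the convolution of a point mass with a bounded number of measures of the kind in Lemma \ref{limits}. Pass to a subsequence along which this number is constant, all factors converge, and $\nu_i$ converges. The limits are probability measures with $\nu\le C\pi$. By Lemma \ref{limits}, $\pi$ is absolutely continuous or has finite support. The same therefore holds for $\nu$.

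On the other hand, every $j\in A'$ satisfies
\[
\frac1{|A'|}\le C|\Delta_lf(j)|\le C\int B_{l,j}\,\mathrm d|\mu| .
\]
Let $Z_i\subset J_k$ be the union of the windows with index in $A'$, and fix any point $y$. At most $r+1$ windows contain $y$, and their total weight in $\nu_i$ is $O(1/N_i)\to0$. Summing over the other windows gives, for continuous $g\ge0$,
\[
\int g\,\mathrm d\nu_i\le C\int_{Z_i\setminus\{y\}}g\,\mathrm d|\mu|+o(1).
\]
The length of $Z_i$ is at most $r^2N2^{-l}=O(1/M_i)\to0$. So the absolutely continuous part of $|\mu|$ contributes nothing in the limit. Thus $\nu$ is bounded by $C$ times the singular part of $|\mu|$, restricted to $J_k\setminus\{y\}$. Since $y$ was arbitrary, $\nu$ is singular and has no atoms. This is a contradiction. \qed

\noindent\textbf{Proof of Theorem \ref{T1}(c).} The set $\cS_N$ is closed in $L_1$: along a subsequence the knots converge, and between the limiting knots the limit is a polynomial. The set $\cE_M$ is closed as well. If $P_i(\mathrm d/\mathrm dx)t_i=0$ and $t_i\to f$, normalize the coefficient vectors of the $P_i$ to length one and take a limit point $P\ne0$. Then $P(\mathrm d/\mathrm dx)f=0$ in the sense of distributions, so $f\in\cE_M$.

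If $f$ lies in none of these sets, then $N_\eps\to\infty$ and $M_\eps\to\infty$, and (b) applies along every sequence $\eps\to0$.

Finally, let $r=1$. For $f\in\cE_M$, equal steps give $N_\eps=O(1/\eps)$. For $f\in\cS_N$, Jackson's theorem in $L_1$ \cite{DL} gives $M_\eps=O(1/\eps)$. \qed

\section*{Appendix C}

For a bounded real random variable $X$ and $l\in\Z$, let $H_l(X)$ be the Shannon entropy of $\lfloor2^lX\rfloor$. For $a\le b$, put $H_{a,b}(X)=H_b(X)-H_a(X)$. This is a conditional entropy, so it lies in $[0,b-a]$ and is concave in the law of $X$. The use of the Berry--Esseen theorem in the next proof follows \cite{Hoc}.

\begin{lemma}\label{entropy}
For $0<\alpha<1$ there are an integer $m\ge1$ and a $\kappa>0$ with the following property. If $W\ge1$ and $|H_l(X)-\alpha l|\le W$ for $0\le l\le L$, then the sum $S$ of $m$ independent copies of $X$ satisfies
\[
H_{0,L}(S)\ge H_{0,L}(X)+\kappa L/W-3 .
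\]
\end{lemma}
\textbf{Proof.} A translation changes each $H_l$ by at most $1$. By concavity,
\begin{align}\label{noloss}
H_{a,b}(S)\ge H_{a,b}(X)-2 .
\end{align}
Next, there is an absolute constant $C_0$ such that for every integer $T\ge2$ and a suitable $m=m(T)$,
\begin{align}\label{gain}
H_{b,b+T}(X)\ge2\quad\Longrightarrow\quad H_{b-T,b}(S)\ge T-C_0 .
\end{align}
To prove this, rescale so that $b=0$, and condition on the integer parts of all $m$ summands. The entropy of $\lfloor2^TX\rfloor$, given the value of $\lfloor X\rfloor$, is at most $T$ and has mean at least $2$. It is therefore at least $3/2$ with probability at least $1/(2T)$. In that event the conditional variance of $X$ exceeds a positive number that depends only on $T$. Otherwise, Chebyshev's inequality would put nearly all mass on two values of $\lfloor2^TX\rfloor$.

For $m=m(T)$ large, the conditional variance $\sigma^2$ of $S$ is thus at least $4^T$, with probability at least $1-1/T$. Consider such a conditional law. The centered summands are independent and bounded by $1$. By the Berry--Esseen theorem, every unit interval has probability $O(1/\sigma)$, so $H_0\ge\log\sigma-O(1)$. The integer $\lfloor2^{-T}S\rfloor$ has standard deviation at most $2^{1-T}\sigma$, so $H_{-T}\le\log\sigma-T+O(1)$. Hence $H_{-T,0}\ge T-O(1)$ for this conditional law. Concavity gives (\ref{gain}).

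Now choose $T$ with $\alpha T\ge3$ and $(1-\alpha)T\ge C_0+4$, and take $m=m(T)$. Divide the levels into blocks $[(i-1)T,iT]$, $1\le i\le L/T$. Call a block \emph{thin} if the entropy of $X$ over it is at most $\alpha T+1$, and \emph{live} if it is at least $\alpha T-1$. Every block is thin or live.

Put $D=\lfloor2W\rfloor+1\le3W$. Over $D$ consecutive blocks the total entropy differs from $\alpha TD$ by less than $D$. So these blocks include a thin one and a live one. Among $2D$ consecutive blocks, take a thin block in the first half and the first live block after it. The block just before this live block is thin.

This produces $n=\lfloor L/(2DT)\rfloor$ different thin blocks, each followed directly by a live block. By (\ref{gain}), on each of them the entropy of $S$ exceeds that of $X$ by at least $T-C_0-\alpha T-1\ge3$. The remaining levels form at most $n+1$ ranges, to which (\ref{noloss}) applies. The total gain is at least
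\[
3n-2(n+1)\ge\frac{L}{6TW}-3 .
\]
Take $\kappa=1/(6T)$. \qed

\noindent\textbf{Proof of Theorem \ref{T2}(a).} Let $f$ be non-trivial and satisfy (\ref{cond}) with some $\lambda>0$. It will be shown that $\lambda$ is bounded below in terms of $\alpha$ and $r$.

\emph{Step 1: choice of the grid.} Put $\eps_l=2^{-lr}l^{-2}$ and $\rho_l=2^{2\lambda\sqrt{rl}}$. For large $l$ there are $q_l\in\cS_{N_l}$ and $t_l\in\cE_{M_l}$ within $\eps_l$ of $f$, with
\[
rN_l\le2^{\alpha l}\rho_l,\qquad M_l\le2^{(1-\alpha)l}\rho_l .
\]
Fix $k$ and $l_*$ with $\bar v_{l_*}(f,J_k)>0$, and let
\[
e_l=v_l(f-q_l,[0,1])+v_l(f-t_l,[0,1]).
\]
By (\ref{P1}) and Lemma \ref{variation}, the means of $e_l$ and of $\rho_l^{-2r}v_l(f,J_{k+1})$ are $O(l^{-2})$. Both sequences are therefore summable for almost every $\theta$. Fix such a $\theta$ for which also $\gamma=v_{l_*}(f,J_k)>0$. Choose $l_0>\max(k,l_*)$ so large that
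\begin{align}\label{l0}
\sum_{l\ge l_0}e_l\le\gamma/2,\qquad v_l(t_l,J_{k+1})\le\rho_l^{2r}\quad(l\ge l_0).
\end{align}
Let $L$ be large and put $R=\rho_L$. Below, the exponents in $R^{O(1)}$ depend only on $r$. Factors independent of $L$ are absorbed in $R$, which tends to infinity. By (\ref{H1}) and (\ref{l0}),
\begin{align}\label{flat}
|\Delta_lt_l(j)|\le2^{-\alpha l}R^{O(1)}\qquad(l_0\le l\le L,\ I_{l,j}\subset J_k).
\end{align}

\emph{Step 2: a positive mass that is controlled at all levels.} Now $f^{(r)}$ need not be a measure, and its differences may cancel. A construction in the style of Frostman's lemma removes this difficulty.

Start with mass $|\Delta_{l_0}f(j)|$ on each window of level $l_0$ in $J_k$. The total is at least $\gamma$. Suppose that the windows of level $l$ carry masses $\tilde w_l(j)\le|\Delta_lf(j)|$. Keep
\[
w_l(j)=\min\big\{\tilde w_l(j),\ |\Delta_lq_l(j)|,\ |\Delta_lt_l(j)|\big\}
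\]
and discard the rest. The total discarded is at most $e_l$. By (\ref{P2}), the mass $w_l(j)$ can be divided among the windows $I_{l+1,2j+i}$, $0\le i\le r$, so that the $i$-th receives at most $2^{1-r}\binom ri|\Delta_{l+1}f(2j+i)|$. The totals received satisfy $\tilde w_{l+1}\le|\Delta_{l+1}f|$, so the process continues. By (\ref{l0}),
\[
\sum_jw_L(j)\ge\gamma/2 .
\]

Place the mass $w_L(j)$ at the point $x_{L,j}$. Mass only ever moves from a window to a window inside it. So all mass that ends in a cell $[x_{l,s},x_{l,s+1})$ has passed through one of the $r$ windows of level $l$ that contain this cell. By (F1) and (\ref{flat}), for $l_0\le l\le L$,
\begin{align}\label{profile}
\begin{split}
&\text{at most $2^{\alpha l}R^{O(1)}$ cells of level $l$ carry mass,}\\
&\text{and each of them carries at most $2^{-\alpha l}R^{O(1)}$.}
\end{split}
\end{align}

\emph{Step 3: additive structure.} Let $n=2^{\alpha L}R$ and $A=\{j:\ w_L(j)\ge\gamma/(4n)\}$. The support of $w_L$ has at most $n$ elements. Hence $|A|\le n$ and
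\[
\sum_{j\in A}|\Delta_Lt_L(j)|\ge\sum_{j\in A}w_L(j)\ge\gamma/4 .
\]
By (\ref{H2}) and (\ref{l0}),
\[
E(A)\ge(\gamma/4)^4R^{-8r}\big(2^{L-k-1}/M_L\big)^3\ge n^3R^{-O(1)} .
\]
The Balog--Szemer\'edi--Gowers theorem gives $A'\subset A$ with $|A'|\ge nR^{-O(1)}$ and $|A'+A'|\le R^{O(1)}|A'|$.

\emph{Step 4: entropy.} Let $X=2^{-L}j$, with $j$ uniform in $A'$. Then $|X|<1$, so $H_0(X)\le1$, and $H_L(X)=\log|A'|$. The probability of each $j\in A'$ is at most $R^{O(1)}w_L(j)$. So (\ref{profile}) also holds for the law of $\theta+X$. Its first half bounds $H_l(X)$ from above and its second half bounds it from below. For $l<l_0$, use $0\le H_l(X)\le l_0$. There is thus a constant $B=B(r)$ such that, with $W=B\log R$,
\[
|H_l(X)-\alpha l|\le W\quad(0\le l\le L),\qquad |A'+A'|\le2^W|A'| .
\]
Lemma \ref{entropy} and Pl\"unnecke's inequality now give
\[
\log|A'|+\kappa L/W-4\le H_L(S)\le\log|A'|+mW .
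\]
Here $W=2B\lambda\sqrt{rL}$. Letting $L\to\infty$ yields $\lambda^2\ge\kappa/(4mB^2r)$. Any positive $\lambda_0$ with $\lambda_0^2<\kappa/(4mB^2r)$ has the required property. \qed

\section*{Appendix D}

\textbf{Proof of Theorem \ref{T2}(b).} The function is built on $\R/\Z$ from Dirac combs with smooth envelopes. Constants depend only on $\alpha$ and $r$.

\emph{Step 1: the function.} Let
\[
a_j=2^{\lceil\alpha j\rceil},\qquad b_j=2^{\lceil(1-\alpha)j\rceil},\qquad Q_0=16,\qquad Q_j=a_jb_jQ_{j-1}.
\]
Then $\log Q_k=k^2/2+O(k+1)$, and
\begin{align}\label{products}
\prod_{j\le k}a_j\le Q_k^{\alpha}\,2^{k},\qquad \prod_{j\le k}b_j\le Q_k^{1-\alpha}\,2^{k}.
\end{align}
Fix a smooth $\varphi:\R\to[0,1]$ that is supported in $[-1,1]$ and equals $1$ on $[-1/2,1/2]$. Let $Y_j$, $j\ge1$, be independent integer random variables with
\[
\Pr(Y_j=i)=\varphi(i/a_j)/z_j,\qquad z_j=\sum_{i\in\Z}\varphi(i/a_j)\ge a_j .
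\]
Let $\nu_j$ be the law of $Y_j/Q_j$, let $\mu_k$ be the law of $\sum_{j>k}Y_j/Q_j$, and put $\mu=\mu_0$. Since $|Y_j|\le a_j$, the measure $\mu_k$ is supported in $[-1/Q_k,1/Q_k]$. An atom of $\mu$ has mass at most $1/a_j$ for every $j$, so $\mu$ has no atoms.

Let $\chi$ be the real periodic function of mean zero with $\chi^{(r)}=\delta_0-\delta_{1/2}$. For $r=1$ it is a square wave. Define
\[
f=\mu*\chi .
\]
Then $f^{(r)}=\mu-\mu*\delta_{1/2}$ is a non-zero measure without atoms. So $f$ is non-trivial and belongs to $C^{r-1}$.

\emph{Step 2: counting steps.} Let $L$ be large, and let $k$ be the least index with $Q_k\ge2^L$. Then $k=O(\sqrt L)$ and $Q_k\le2^{L+O(\sqrt L)}$. The support of $\mu$ lies within $1/Q_k$ of a set of at most $\prod_{j\le k}3a_j$ points. Divide $[0,1]$ into $Q_k$ equal closed cells. By (\ref{products}), at most $2^{\alpha L+O(\sqrt L)}$ of them meet the support of $f^{(r)}$.

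On each such cell $I$, replace $f$ by a Taylor polynomial of degree less than $r$. The $L_1$ error on $I$ is at most $Q_k^{-r}|f^{(r)}|(I)$. On each remaining interval, $f$ is already a polynomial of degree less than $r$. Therefore
\begin{align}\label{Ncount}
2^{\alpha L+O(\sqrt L)}\ \text{pieces give an error of at most}\ 2^{1-Lr}.
\end{align}

\emph{Step 3: a decomposition into trigonometric polynomials.} Since $\chi^{(r-1)}$ has bounded variation, Jackson's theorem \cite{DL} gives $\chi=\sum_{l\ge4}g_l$ in $L_1$, where $g_l$ is a trigonometric polynomial of degree at most $2^l$ and $\|g_l\|_1\le C2^{-lr}$.

Put $D=4r/(1-\alpha)$. A smooth dyadic partition of the frequency axis splits the Schwartz function $\varphi$ as $\sum_{s\ge0}\varphi_s$, with
\[
\operatorname{supp}\hat\varphi_s\subset[-2^s,2^s],\qquad |\varphi_s(x)|\le\frac{C2^{-Ds}}{1+x^2}.
\]
Accordingly, $\nu_j=\sum_s\nu_{j,s}$, where
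\[
\nu_{j,s}=z_j^{-1}\sum_{i\in\Z}\varphi_s(i/a_j)\,\delta_{i/Q_j}
\]
has total variation at most $C2^{-Ds}$. Poisson summation gives
\[
\hat\nu_{j,s}(n)=\frac{a_j}{z_j}\sum_{m\in\Z}\hat\varphi_s\big(a_j(n/Q_j+m)\big),
\]
so that
\begin{align}\label{spectrum}
\hat\nu_{j,s}(n)\ne0\quad\Longrightarrow\quad\operatorname{dist}(n,Q_j\Z)\le2^sb_jQ_{j-1}.
\end{align}

For $4\le l\le L$, now define $k=k(l)=O(\sqrt L)$ by $Q_k\le2^l<Q_{k+1}$. For a vector $\mathbf s=(s_1,\dots,s_k)$ of non-negative integers with sum $|\mathbf s|$, set
\[
h_{l,\mathbf s}=g_l*\nu_{1,s_1}*\dots*\nu_{k,s_k}*\mu_k .
\]
Then $\mu*g_l=\sum_{\mathbf s}h_{l,\mathbf s}$, and
\begin{align}\label{hnorm}
\|h_{l,\mathbf s}\|_1\le2^{-lr-D|\mathbf s|+O(\sqrt L)} .
\end{align}

To count the frequencies $n$ of $h_{l,\mathbf s}$, let $n_j$ be a multiple of $Q_j$ nearest to $n$. Since $|n|\le2^l$, there are at most $C2^l/Q_k\le2^{O(\sqrt L)}$ choices for $n_k$. By (\ref{spectrum}), each choice of $n_j$ leaves at most $C2^{s_j}b_j$ choices for $n_{j-1}$. Each choice of $n_0$ leaves at most $17$ choices for $n$. By (\ref{products}), the number of frequencies is at most
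\begin{align}\label{hcount}
2^{(1-\alpha)l+|\mathbf s|+O(\sqrt L)} .
\end{align}

\emph{Step 4: counting modes.} Let $t$ be the sum of the $h_{l,\mathbf s}$ with $4\le l\le L$ and $|\mathbf s|\le u_l$, where $u_l=(1-\alpha)(L-l)/2$. Since $\sum_{\mathbf s}2^{-|\mathbf s|}=2^k$ and $D\ge2$,
\begin{align*}
\sum_{|\mathbf s|>u_l}2^{-D|\mathbf s|}&\le2^{k-Du_l/2}=2^{k-r(L-l)},\\
\sum_{|\mathbf s|\le u_l}2^{|\mathbf s|}&\le2^{k+2u_l}=2^{k+(1-\alpha)(L-l)} .
\end{align*}
The terms $\mu*g_l$ with $l>L$ have total norm $O(2^{-Lr})$. Summing (\ref{hnorm}) over the omitted terms and (\ref{hcount}) over the retained terms shows that
\begin{align}\label{Mcount}
2^{(1-\alpha)L+O(\sqrt L)}\ \text{Fourier modes give an error of at most}\ 2^{-Lr+O(\sqrt L)}.
\end{align}

Given a small $\eps$, take $L=\big\lceil r^{-1}\log(1/\eps)+C\sqrt{\log(1/\eps)}\,\big\rceil$ with $C$ sufficiently large. The errors in (\ref{Ncount}) and (\ref{Mcount}) are then at most $\eps$, and the two counts give (\ref{cond}). \qed

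\begin{thebibliography}{Hoc14}
\bibitem[AI+25]{AII} K. Aldahleh, A. Iosevich, J. Iosevich, J. Jaimangal, A. Mayeli and S. Pack. Additive energy, uncertainty principle and signal recovery mechanisms. Preprint, 2025.
\bibitem[BE00]{BE} P. Borwein and T. Erd\'elyi. Pointwise Remez- and Nikolskii-type inequalities for exponential sums. \emph{Math. Ann.} 316 (2000).
\bibitem[BD18]{BD} J. Bourgain and S. Dyatlov. Spectral gaps without the pressure condition. \emph{Ann. of Math.} 187 (2018).
\bibitem[BH75]{BH} H. G. Burchard and D. F. Hale. Piecewise polynomial approximation on optimal meshes. \emph{J. Approx. Theory} 14 (1975).
\bibitem[CT21]{CT} L. Cladek and T. Tao. Additive energy of regular measures in one and higher dimensions, and the fractal uncertainty principle. \emph{Ars Inveniendi Analytica} (2021). arXiv:2012.02747.
\bibitem[DeV98]{DeV} R. A. DeVore. Nonlinear approximation. \emph{Acta Numerica} 7 (1998).
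\bibitem[DL93]{DL} R. A. DeVore and G. G. Lorentz. \emph{Constructive Approximation}. Springer, 1993.
\bibitem[DT95]{DT} R. A. DeVore and V. N. Temlyakov. Nonlinear approximation by trigonometric sums. \emph{J. Fourier Anal. Appl.} 2 (1995).
\bibitem[DS89]{DS} D. L. Donoho and P. B. Stark. Uncertainty principles and signal recovery. \emph{SIAM J. Appl. Math.} 49 (1989).
\bibitem[DZ16]{DZ} S. Dyatlov and J. Zahl. Spectral gaps, additive energy, and a fractal uncertainty principle. \emph{Geom. Funct. Anal.} 26 (2016).
\bibitem[Hoc14]{Hoc} M. Hochman. On self-similar sets with overlaps and inverse theorems for entropy. \emph{Ann. of Math.} 180 (2014).
\bibitem[Rui26]{Rui} M. Ruijgrok. The information-theoretic complexity of differentiable functions. arXiv:2605.17801, 2026.
\bibitem[TV06]{TV} T. Tao and V. Vu. \emph{Additive Combinatorics}. Cambridge University Press, 2006.
\bibitem[Tyr26]{Tyr} F. Tyrrell. Sumsets of Ahlfors--David regular sets. arXiv:2609.19299, 2026.
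\end{thebibliography}
\end{document}
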